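# The Cost of Laziness on the Large-Vocabulary Random Hierarchy Model: A Sharp Exponent and a Logarithmic Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks learn the Random Hierarchy Model, a random context-free grammar, from a number of examples polynomial in the sentence length $d$. This is usually credited to feature learning. We determine what can be achieved without it, for branching factor $s$, large vocabulary size $v$, and $m=v^{\theta+o(1)}$ rules per symbol. Performance is measured by square loss or cross-entropy.

The answer is governed by an exponent $\gamma\in(0,1]$, equal to $\log_s(1+\theta)$ for integer $\theta$. Fix $\eta>0$ and take $v$ large. At every sufficiently large depth, some $d^{\gamma+\eta}$ tokens determine the class of almost every sentence. Yet after discarding a vanishing probability mass, all sets of fewer than $d^{\gamma-\eta}$ tokens become exactly independent of the class. Consequently, the tangent kernel of a deep convolutional ReLU network matched to the grammar has sample complexity $v^{d^{\gamma\pm\eta}}$.

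For diffusion with discrete noise, a lazy denoiser of norm $B$ is essentially no better than one that sees a block of $\mathrm{polylog}\,B$ tokens. If a constant fraction of tuples is ungrammatical, its excess masked-diffusion loss decays no faster than a power of $1/\log B$, until that block approaches the sentence length. The lower bounds hold at every sufficiently large depth for kernels that compare inputs position by position. They hold for all kernels fixed in advance when $d$ is at most a small power of $v$.

**Keywords** Feature learning, neural tangent kernel, diffusion models, compositionality, scaling laws, low-degree polynomials.

## 1 Introduction

Favero's thesis [1] develops two theories of hierarchical structure. The first concerns convolutional networks in the *lazy* regime, where training reduces to a kernel method. The second concerns diffusion models trained on the *Random Hierarchy Model* (RHM) [2]. It predicts that the rules at level $\ell$ are acquired from about $vm^{\ell+1}$ examples, so that the length scale mastered by the model grows as a power of the training effort.

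The thesis joins the two with the claim that hierarchies cannot be learned efficiently without feature learning. Its negative result for kernels, however, concerns Gaussian teachers that *no* method learns efficiently. That result cannot separate lazy from non-lazy learning. For the RHM itself, the evidence against kernels is numerical.

The usual kernel lower bounds require targets that are almost orthogonal to simple functions, and the RHM does not have this property. A single token already has a polynomially small correlation with the class, which is the very signal that deep networks exploit. A kernel with polynomial resources might conceivably amplify it too.

We show that it cannot, and we find the exponent of the resulting cost. All results concern large vocabularies and either square loss or cross-entropy.

**A sharp exponent (Theorem 4.1).** A latent symbol that generates $n$ tokens can be read from about $n^\gamma$ of them. Up to a small probability mass, it is exactly hidden from all substantially smaller sets at once.

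**Lazy networks are effectively local (Theorem 5.1).** Suppose a network's outputs have kernel norm at most $B$. Then it denoises essentially no better than a predictor confined to a block of about $(\log_v B)^{1/\gamma}$ tokens, even with unlimited data. This holds for discrete noise and position-wise kernels at any sentence length, and for arbitrary fixed kernels on sentences that are short relative to $v$.

**Sample complexity (Theorem 5.2).** The deep convolutional kernel of [1] needs $\log_v P\approx d^\gamma$ to learn the class, and this suffices. The language contains $v^{\Theta(d)}$ sentences. For $\theta<s-1$ the kernel therefore does far better than memorizing the language, while remaining superpolynomial.

**A logarithmic scaling law (Theorem 5.3).** Take $m=fv^{s-1}$ with $f<1$ fixed, the regime in which the theory of [1] is derived. For $B$ between $d^C$ and $v^{d^{1-\eta}}$, the best excess masked-diffusion loss per token of that kernel is $(\log_v B)^{-1}$, up to an arbitrarily small error in the exponent. Gradient descent increases $B$ only polynomially, so this rules out a power law in training time.

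## 2 Related work

**Learning the RHM.** Cagnetta et al. [2] introduced the model and observed numerically that lazy networks are cursed on it. Ren et al. [3] prove, under conditions on the rules, that layerwise training of a deep network learns the classification task efficiently. Korchinski et al. [4] study the gain from predicting latents instead of tokens. Our results supply the complementary limit for fixed features.

**Kernel lower bounds.** Separations between kernels [5, 6] and feature learning are known for parities and other nearly orthogonal families [7, 8], for isotropic inputs [9], and for oscillatory compositions [10]. Kernel denoisers in high dimension are analyzed in [11, 12]. In the RHM, the input distribution depends on the unknown rules and has non-zero low-order correlations with the target.

**Low-degree polynomials on trees.** This is the closest line of work. Mossel and Peres [13] used secret sharing to build tree processes whose root is recoverable but invisible to small sets of leaves. Koehler and Mossel [14] showed that polynomials of degree $d^c$, and Gaussian kernel regression, fail when the second eigenvalue of the channel vanishes. Huang and Mossel [15] extended the degree bound, in the sense of $L^2$ correlation, to ergodic chains below the Kesten–Stigum threshold.

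These results do not identify the optimal exponent for random rules. Ours is specific to the large-vocabulary RHM. There it gives matching exponents, exact indistinguishability, and bounds for cross-entropy and denoising.

**Locality in diffusion models.** Patch-based denoisers describe convolutional diffusion models [16] and the early training of other architectures [17]. Theorem 5.1 shows that, on the RHM, laziness alone limits performance to that of such a denoiser.

**Borrowed tools.** The link between indistinguishability and polynomial degree is developed in [18]. Correcting approximate independence to exact independence appears in [19]. We also use Smolyak's decomposition of tensor products [20], and the concatenation argument from fault-tolerant and leakage-resilient computation [21, 22].

## 3 Notation and setup

**The grammar.** Independently at each level $\ell\ge1$, draw $vm$ distinct tuples uniformly from $[v]^s$. Split them at random into groups $R_1,\dots,R_v$ of size $m$. A level-$\ell$ symbol $a$ is rewritten as a uniformly chosen tuple in $R_a$. Symbols at level $0$ are *tokens*.

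Let $p_\ell(\cdot|a)$ be the law of the block of $s^\ell$ tokens generated by $a$. A sentence is $x\sim p_L(\cdot|a)$, where the *class* $a$ is uniform. Write $d=s^L$ and $f=m/v^{s-1}\le1$.

We fix $s\ge2$ and $0<\theta\le s-1$, let $m=v^{\theta+o(1)}$, and set $\theta_1=\min(\theta,1)$. *With high probability* means with probability over the grammar tending to one as $v\to\infty$, uniformly in $L$. The positive constants $c,C,\ell_0,b_0$ do not depend on $v$ or $L$ and may change between lines.

**Tasks.** A predictor outputs $F\in\mathbb R^v$. On a target $a$, its loss is either $\frac12\|F-e_a\|^2$ or $\ln\sum_b e^{F_b}-F_a$. Its expected loss is $\mathcal R(F)$.

- In *classification*, the input is $x$ and the target is the class. We write $\mathcal R_\varnothing$ for the risk of the best constant.
- In *denoising*, the input $y$ is obtained by corrupting tokens independently, and the target is one token $x_i$. We write $\mathcal R_\ell$ for the smallest risk among all functions of the noisy level-$\ell$ block containing $i$.

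*Discrete noise* masks a fixed set of positions and redraws each other token uniformly with a given probability. Averaging over masks, this covers masked and uniform diffusion.

**Lazy networks.** Kernels are positive semidefinite and normalized so that $K(y,y)\le1$. A predictor has *norm at most $B$* if each of its outputs has norm at most $B$ in the reproducing kernel Hilbert space of $K$. The kernel may depend on the noise level and on the predicted position.

For a linearized network started from the zero function, the norm is controlled by training time. Taking $T$ gradient steps of size at most one on an averaged cross-entropy gives $B\le2T$. Gradient flow for time $T$ on a non-negative loss with initial value $\mathcal R_{\rm init}$ gives $B\le\sqrt{T\mathcal R_{\rm init}}$.

An *agreement kernel* is one that, for a given mask, depends only on the indicators $\delta_i=\mathbf 1[y_i=y_i']$. On one-hot inputs, this includes the infinite-width kernels of fully connected networks and of convolutional networks without pooling [5, 6].

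Our main example is the ReLU tangent kernel of [1, Ch. 3], with filters matched to the tree. Set $\Sigma=\Theta=\delta_i$ at leaf $i$. At each internal node, with bars denoting averages over its children, set

$$\Sigma=\kappa(\bar\Sigma),\qquad \Theta=\Sigma+\bar\Theta\,\kappa'(\bar\Sigma),\qquad \kappa(t)=\frac{(\pi-\arccos t)\,t+\sqrt{1-t^2}}{\pi}.$$

Then $K_{\rm CNN}=\Theta_{\rm root}/(L+1)$.

## 4 The number of tokens that reveal a latent symbol

Given a set $S$ of leaves, assign the *value* $\alpha=1$ to leaves in $S$ and $\alpha=0$ to the others. Propagate values upward by

$$\alpha=\min\{1,\ (\alpha_1+\dots+\alpha_s-\theta)_+\}.\tag{1}$$

Informally, $\alpha\ln v$ is the information that $S$ carries about a symbol, and the choice among $m$ synonyms absorbs $\theta\ln v$ of it. Without the cap at one, (1) has the form of the Derrida–Retaux recursion [23].

Let $N_j$ be the smallest size of a set that gives value one to the root of a depth-$j$ tree. Define

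$$\lambda=\lim_{j\to\infty}N_j^{1/j},\qquad \gamma=\log_s\lambda .$$

Appendix A shows that $1+\theta\le\lambda\le1+\lceil\theta\rceil$, and that $\gamma=1$ exactly when $\theta=s-1$. For $s=2$ and $\theta=1/2$, the rate $\lambda$ is the golden ratio.

**Definition 4.1.** Level $\ell$ is *$(k,\varepsilon)$-hidden* if there are probability laws $p'_a$ such that

- $p_\ell(\cdot|a)\ge(1-\varepsilon)p'_a$ pointwise, and
- the marginal of $p'_a$ on any set of fewer than $k$ tokens does not depend on $a$.

It is *$(k,\varepsilon)$-exposed* if there is a set $S$ of at most $k$ positions with the following property. For every $a$, with probability at least $1-\varepsilon$ under $p_\ell(\cdot|a)$, no other root symbol is compatible with $x_S$.

**Theorem 4.1 (Sharp exponent).** *Fix $0<\eta<\gamma$. With high probability, simultaneously for all $\ell\ge\ell_0$, level $\ell$ is*

$$\big(s^{(\gamma-\eta)\ell},\,v^{-c\ell}\big)\text{-hidden}\qquad\text{and}\qquad\big(s^{(\gamma+\eta)\ell},\,v^{-c\ell}\big)\text{-exposed}.$$

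Being hidden is much stronger than each small set being nearly uninformative. A predictor can add up exponentially many weak signals with arbitrarily large weights. Under $p'_a$, all of these signals vanish exactly.

The proof has two steps. In a window of boundedly many levels, we solve for a reweighting that equalizes the marginals and show that it is uniformly close to one (Appendix B). Applying this reweighting at every node would move far from the data distribution. We therefore treat each failure of the reweighting as a fault, and show that isolated faults are absorbed by the next window (Appendix C).

## 5 Generalization without feature learning

Say that $F$ has *degree below $k$* if each output is a sum of integrable functions of fewer than $k$ input tokens.

**Theorem 5.1 (Effective locality).** *Fix $0<\eta<\gamma$. On an event of high probability, the following holds for all $\ell_0\le\ell\le L$, with $k=s^{(\gamma-\eta)\ell}$. The bounds*

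$$\mathcal R(F)\ge\mathcal R_\ell-v^{-c\ell}\quad\text{(denoising)},\qquad \mathcal R(F)\ge\mathcal R_\varnothing-v^{-c\ell}\quad\text{(classification, }\ell=L)$$

*hold for*

*i) every $F$ of degree below $k$, under any token-wise noise;*

*ii) every $F$ of norm at most $v^k$ for an agreement kernel, under discrete noise.*

*iii) Suppose $d\le v^{\theta_1/(4s)}$. Fix a task, a discrete noise and an arbitrary kernel before drawing the grammar. Then the bounds hold for every $F$ of norm at most $v^k$, with $v^{-c\ell}$ replaced by a non-negative function of the grammar whose expectation on the event is at most $v^{-c\ell}$.*

The predictor may depend on the grammar in any way, so the theorem applies to every training set and optimizer. Part *i)* includes Gaussian noise and needs no norm bound.

Some restriction on $d$ is necessary in part *iii)*. A kernel that lists the class indicators of every grammar represents each of them with norm at most $v^{svmL/2}$. At fixed $v$, this is polynomial in $d$.

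**Theorem 5.2 (Sample complexity of the convolutional kernel).** *Consider classification with $K_{\rm CNN}$, square loss and $P$ examples. Fix $0<\eta<\gamma$. With high probability, for all $L\ge\ell_0$:*

*i) If $P\ge v^{d^{\gamma+\eta}}$, one pass of stochastic gradient descent with step $1/2$ and averaged iterates has expected risk at most $v^{-cL}$.*

*ii) If $P\le v^{d^{\gamma-\eta}}$, that algorithm has risk at least $\mathcal R_\varnothing-v^{-cL}$. So does kernel regression with any ridge, including the ridgeless limit.*

We now turn to generation. Assign independent uniform times to the tokens and reveal them in that order. The masked diffusion loss $\mathcal L$ [24] is the expected sum of the cross-entropies of the tokens, each predicted from those revealed earlier. The network may be told the time. The excess loss per token is

$$\mathcal E=\frac{\mathcal L-H(x)}{d}.$$

**Theorem 5.3 (Logarithmic scaling law).** *Fix $0<\eta<\gamma$ and suppose $f\le f_0<1$. Let $b=\log_vB$ satisfy $b_0\le b\le d^{\gamma-\eta}$. With high probability, uniformly in $L$ and $B$:*

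*i) Every denoiser of norm at most $B$ for agreement kernels has*

$$\mathcal E\ge b^{-1/\gamma-\eta}\ln(1/f).$$

*The same holds for arbitrary kernels fixed in advance if $d\le v^{\theta_1/(4s)}$.*

*ii) If $B\ge d^C$, some denoiser of norm at most $B$ for $K_{\rm CNN}$ has*

$$\mathcal E\le C\,b^{-1}\ln(1/f).$$

The exponents match, up to $\eta$, when $\theta=s-1$. The proof of *i)* also applies to any fixed generation order. In that case $d\mathcal E$ is exactly $\mathrm{KL}(\text{data}\,\|\,\text{generated law})$.

For comparison, a model that has acquired $\ell$ levels has excess loss of order $s^{-\ell}\ln(1/f)$, as shown in Appendix E. The prediction $P\sim vm^{\ell+1}$ of [1] therefore corresponds to $\mathcal E\sim P^{-\ln s/\ln m}$ with feature learning.

## 6 Conclusions

On the large-vocabulary RHM, an architecture that matches the hierarchy does not compensate for frozen features. The weak correlations that guide deep networks can be cancelled by a small change of measure, and so they barely lower the loss of a linear readout. What remains for a kernel is to tabulate sets of about $d^\gamma$ tokens.

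Several limits remain.

- The exponents become sharp as $v\to\infty$. We do not cover the small vocabularies used in experiments.
- We bound losses. We do not bound the accuracy of the largest logit or the fraction of grammatical samples.
- For $\theta<s-1$, the two diffusion exponents in Theorem 5.3 differ.
- Kernels with attention or pooling are covered only under the length restriction of Theorem 5.1 *iii)*.

---

## Appendix A: The exponent

Let $M_j$ be the smallest size of a set that gives a positive value to the root of a depth-$j$ tree.

**Lemma A.1.** *The limit $\lambda$ exists and $N_j\ge\lambda^j$. It satisfies $1+\theta\le\lambda\le1+\lceil\theta\rceil$, and $\lambda<s$ if $\theta<s-1$. Moreover, $M_j\ge\lambda^j/(Cj)$ for $j\ge2$.*

*Proof.* Substituting one set into the leaves of another gives $N_{i+j}\le N_iN_j$. Fekete's lemma gives the first claim.

A node of value $\alpha>0$ has children of total value at least $\alpha+\theta\ge(1+\theta)\alpha$. Conversely, $1+\lceil\theta\rceil$ children of value one give value one. This proves the two bounds on $\lambda$.

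If $\theta<s-1$, delete one leaf from the full set. The deficit $1-\alpha$ along its path decreases by $s-1-\theta$ per level until it vanishes. Hence $N_j<s^j$ for some $j$, and $\lambda<s$.

It remains to bound $M_j$. If $\theta=s-1$, then $M_j=s^j$. Otherwise set

$$\alpha_*=\frac{\theta}{s-1}<1,\qquad \zeta=\frac{\min(1-\alpha_*,\,\theta/s^2)}{j}.$$

Call a node *rich* if its value is at least $\alpha_*+\zeta$. Placing $s$ copies of a node under one parent multiplies $\alpha-\alpha_*$ by $s$, until the value reaches one. Repeating this $\lceil\log_s(1/\zeta)\rceil$ times, and using $N_i\ge\lambda^i$, shows that a rich node of height $h$ has at least $\zeta\lambda^h/s$ selected leaves.

A root of positive value has a child $u$ of value at least $\theta/s$. If a node of value $\alpha>0$ has no rich child, then every child has value at least $\alpha-(s-1)\zeta$. Descending from $u$ through such nodes, values therefore stay positive.

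A positive leaf is rich, so every downward path from $u$ meets a first node with a rich child. The heights $h_i$ of these nodes satisfy $\sum_is^{h_i}=s^{j-1}$. Since $\lambda\le s$,

$$|S|\ge\frac\zeta s\sum_i\lambda^{h_i-1}\ge\frac\zeta s\,\lambda^{j-2}.\qquad\square$$

For $s=2$ and $\theta=1/2$, one has $N_{j+1}=N_j+M_j$ and $M_{j+1}=\min(N_j,2M_j)$, with $N_0=M_0=1$. These are Fibonacci numbers.

## Appendix B: Windows of bounded depth

We use the matrix Bernstein inequality [25], which remains valid for sampling without replacement [26].

**Fact.** Let $(A_t)$ be a finite family of positive semidefinite $D\times D$ matrices with $\|A_t\|_2\le A_{\max}$ and mean $\bar A$. For a uniform subset $R$ of $n$ indices, with probability at least $1-2De^{-u}$,

$$\Big\|\frac1n\sum_{t\in R}A_t-\bar A\Big\|_2\le C\Big(\sqrt{\frac{uA_{\max}\|\bar A\|_2}{n}}+\frac{uA_{\max}}n\Big).\tag{2}$$

We take $u=\ln^2v$, which permits polynomial $D$ and union bounds over polynomially many events. Throughout this appendix $j$ is fixed and $\delta=v^{-\theta_1/3}$.

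**Lemma B.1.** *For $j\ge2$, level $j$ is $(M_{j-1},\delta)$-hidden with high probability.*

*Proof.* **Function spaces.** Let $\Omega_\ell$ be the set of grammatical level-$\ell$ blocks, $q_\ell$ its uniform law, and $h(x)$ the root symbol of $x$. For $x\in\Omega_\ell^s$, let $\mathbf h(x)\in[v]^s$ be the tuple of roots. With $R=\bigcup_aR_a$ the rules of level $\ell+1$, define

$$w=\frac{\mathbf 1[\mathbf h\in R]}{f},\qquad w_a=\frac{v\,\mathbf 1[\mathbf h\in R_a]}{f}.$$

Then $q_{\ell+1}=w\,q_\ell^{\otimes s}$ and $p_{\ell+1}(\cdot|a)=w_a\,q_\ell^{\otimes s}$.

Let $\mathcal A$ be the finite set of values that (1) can take up to depth $j$. For $\alpha\in\mathcal A$, define spaces $V_\ell(\alpha)$ of functions on $\Omega_\ell$ as follows. The space $V_\ell(1)$ contains all functions. For $\alpha<1$, the space $V_0(\alpha)$ consists of the constants, and $V_{\ell+1}(\alpha)$ consists of the restrictions to $\Omega_{\ell+1}$ of

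$$\widetilde V(\alpha)=\sum_{\alpha_1+\dots+\alpha_s\le\alpha+\theta}V_\ell(\alpha_1)\otimes\dots\otimes V_\ell(\alpha_s).$$

These spaces increase with $\alpha$. By induction, if $S$ has value $\alpha$, then every function of $x_S$ lies in $V_\ell(\alpha)$.

Let $\Pi_\ell(\alpha)$ be the orthogonal projection onto $V_\ell(\alpha)$ in $L^2(q_\ell)$. Write $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. Functions appearing in matrix products act by multiplication. We claim that, with high probability, for all $\ell<j$, $\alpha$ and $a$,

$$\|\Pi_\ell(\alpha)\|_\infty\le v^{o(1)},\qquad\|\Pi_\ell(\alpha)\mathbf 1_{h=a}\|_\infty\le v^{\alpha-1+o(1)}.\tag{3}$$

This is immediate if $\alpha=1$ or $\ell=0$.

**Induction step.** Condition on the first $\ell$ levels and fix $\alpha<1$. Let $\Delta(\beta)$ be $\Pi_\ell(\beta)$ minus the projection for the preceding value in $\mathcal A$, with $\Delta(0)=\Pi_\ell(0)$. These are mutually orthogonal projections. The projection onto $\widetilde V(\alpha)$ is therefore

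$$Q=\sum_{\alpha_1+\dots+\alpha_s\le\alpha+\theta}\Delta(\alpha_1)\otimes\dots\otimes\Delta(\alpha_s).$$

The sum has boundedly many terms. By (3), for every tuple $t$,

$$\|Q\|_\infty\le v^{o(1)},\qquad v^s\|Q\mathbf 1_{\mathbf h=t}\|_\infty\le v^{\alpha+\theta+o(1)}.\tag{4}$$

For each row $x$, apply (2) to the scalars $A_t=v^s\sum_{x':\,\mathbf h(x')=t}|Q(x,x')|$. Sampling with $R$, and then with each $R_a$, gives

$$\|Qw\|_\infty\le v^{o(1)},\qquad\|Qw_a\|_\infty\le v^{\alpha+o(1)}.\tag{5}$$

Next apply (2), with the sample $R$, to the matrices $A_t=v^sQ\mathbf 1_{\mathbf h=t}Q$. Their mean is $Q$. The spectral norm of a symmetric matrix is at most its row-sum norm, so (4) gives $A_{\max}\le v^{\alpha+\theta+o(1)}$. Thus $E=QwQ-Q$ satisfies

$$\|E\|_2\le v^{-(1-\alpha)/2+o(1)},\qquad\|E\|_\infty\le v^{o(1)}.$$

The dimension $D$ is at most $v^{s^j}$, and

$$\|E^n\|_\infty\le\min\big(\|E\|_\infty^n,\ \sqrt D\,\|E\|_2^n\big).$$

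In the Neumann series for $(I+E)^{-1}$, use the first bound for boundedly many terms and the second for the tail. This gives

$$\|(I+E)^{-1}\|_\infty\le v^{o(1)}.\tag{6}$$

The projection of a function $g$ onto $V_{\ell+1}(\alpha)$ is the restriction of the $\phi\in\widetilde V(\alpha)$ that solves $Qw(\phi-g)=0$. That solution is $\phi=(I+E)^{-1}Qwg$. Since $w\mathbf 1_{h=a}=w_a/v$, equations (5) and (6) prove (3) at level $\ell+1$.

**Last level.** Now take $Q=\Pi_{j-1}(0)^{\otimes s}$. Both quantities in (4) are then at most $v^{o(1)}$. Put $E_a=Qw_aQ-Q$. Sampling with $R_a$ as above gives

$$\|E_a\|_2\le v^{-\theta/2+o(1)},\qquad\|E_a\|_\infty\le v^{o(1)},\qquad\|(I+E_a)^{-1}\|_\infty\le v^{o(1)}.$$

Apply (2) separately to the positive and negative parts of each row of $Q$. Since $Q1=1$, this gives $\max_x|(E_a1)(x)|\le v^{-\theta/2+o(1)}$.

Define $g_a=(I+E_a)^{-1}1$. Then $g_a-1=-(I+E_a)^{-1}E_a1$, so $|g_a-1|\le\delta$ everywhere. Also, $g_a$ lies in the range of $Q$ and $Q(w_ag_a)=1$. For every $\phi$ in that range,

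$$\mathbb E_{p_j(\cdot|a)}[g_a\phi]=\mathbb E_{q_{j-1}^{\otimes s}}[\phi].$$

Hence $p'_a=g_a\,p_j(\cdot|a)$ is a probability law with $(1-\delta)p'_a\le p_j(\cdot|a)$. If $|S|<M_{j-1}$, every child of the root has value zero. Every function of $x_S$ then lies in the range of $Q$, so its mean under $p_a'$ does not depend on $a$. $\square$

**Lemma B.2.** *Let $\theta<s-1$, $j_0=\lceil3/(s-1-\theta)\rceil$ and $j>j_0$. There is a set $S^*$ of $s^{j_0}N_{j-j_0}$ leaves for which the following holds with high probability. For every $a$, with probability at least $1-\delta$ under $p_j(\cdot|a)$, the root is determined by $x_{S^*\setminus\{i\}}$ for every $i$.*

*Proof.* Below each node at distance $j_0$ from the root, place a smallest set of value one. Let $S^*$ be their union, and fix $S=S^*\setminus\{i\}$.

For a node $u$, let $\mathcal C_u$ be the list of symbols compatible with the observed tokens below $u$. Let $Z_u$ be its mean size when the symbol at $u$ is uniform. A false candidate requires a second rule that fits the children's lists, so

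$$Z_u-1\le\frac1{vm}\sum_{t\ne t'}\mathbf 1[t,t'\in R]\prod_{r=1}^s\mathbb P\big(t'_r\in\mathcal C_{u_r}\,\big|\,\text{symbol }t_r\text{ at }u_r\big).$$

Two distinct tuples both lie in $R$ with probability at most $f^2$. Given the lower levels, the right side therefore has mean at most $f(\prod_rZ_{u_r}-1)$. Up to finite-$v$ corrections, this is the mean-field map of [1, Ch. 4] written for the inverse belief.

By Markov's inequality, with high probability every node and every $i$ satisfy

$$Z_u-1\le f\,\ln v\,\Big(\prod_rZ_{u_r}-1\Big).\tag{7}$$

Together with $Z_u\le v$, induction gives $Z_u\le v^{1-\alpha_u+o(1)}$.

Consider the nodes within distance $j_0$ of the root. Those that are not ancestors of $i$ have value one, so $Z\le v^{o(1)}$. In each of the top $j_0$ levels, at most one child of a node is exceptional, and hence

$$\prod_rZ_{u_r}-1\le v^{o(1)}\max_r(Z_{u_r}-1).$$

By (7), each of these levels multiplies the largest $Z-1$ by at most $v^{-(s-1-\theta)+o(1)}$. At the root, $Z-1\le v^{-2+o(1)}$. For any given root symbol, the probability of ambiguity is at most $v(Z-1)$. A union bound over $i$ finishes the proof. $\square$

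## Appendix C: Proof of Theorem 4.1

If $\theta=s-1$, the exposure claim is trivial because the whole block determines its root. In that case ignore all references to exposure below.

By Lemma A.1, we can choose $j$ such that

$$r:=M_{j-1}-1\ge s^{(\gamma-\eta/2)j},\qquad r':=|S^*|\le s^{(\gamma+\eta/2)j}.$$

Put $n=s^j$. Divide the levels into consecutive windows of $j$ levels. Call a window *good* if Lemmas B.1 and B.2 hold for it, with its bottom symbols treated as tokens. Windows are independent, and each is good with probability $1-o(1)$.

**Crossing one window.** Suppose the bottom level of a window is $(k,\varepsilon)$-hidden, or $(k,\varepsilon)$-exposed. Its top level then has the same property with the following parameters.

| Move | New $\varepsilon$ | New $k$ (hidden) | New $k$ (exposed) |
|---|---|---|---|
| Pass, any window | $n\varepsilon$ | $k$ | $nk$ |
| Pass, good window | $n\delta\varepsilon+n^2\varepsilon^2$ | $k$ | $nk$ |
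| Gain, good window | $\delta+n^2\varepsilon^2$ | $rk$ | $r'k$ |

*Hiding.* Write the law of each of the $n$ subtrees as $(1-\varepsilon)p'_a+\varepsilon p''_a$. Call a subtree *faulty* if it is drawn from the second component. Faults are independent of each other and of all symbols in the window.

In a good window, the law of the bottom symbols likewise has a component of mass $1-\delta$ whose $r$-wise marginals do not depend on the top symbol. Call this the *balanced* component.

For a pass, retain the outcomes with no fault. In a good window, also retain those with exactly one fault and balanced bottom symbols. Given the fault pattern, the law of fewer than $k$ tokens depends only on the symbols of faulty subtrees. On the retained outcomes it is therefore independent of the top symbol.

For a gain, retain the outcomes with balanced bottom symbols and at most one fault. A set of fewer than $rk$ tokens has $k$ or more tokens in at most $r-1$ subtrees. Including the faulty subtree, its law depends on at most $r$ bottom symbols. It is again independent of the top symbol.

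In each case, the discarded mass is the same for all top symbols and is bounded as in the table.

*Exposure.* For a pass, read the chosen tokens in all $n$ subtrees. For a gain, read them only in the subtrees indexed by $S^*$. Given the bottom symbols, subtrees are ambiguous independently, each with probability at most $\varepsilon$. Two or more are ambiguous with probability at most $n^2\varepsilon^2$.

A pass succeeds whenever no subtree is ambiguous. In a good window, either move succeeds when at most one is ambiguous and the bottom symbols satisfy the event in Lemma B.2. These observations give the three entries.

**Scheduling the moves.** Set $\beta=\eta/10$. By the maximal inequality for averages of i.i.d. non-negative variables, with high probability at most $\beta W$ of the first $W$ windows are bad, for every $W$.

Fix $\ell$ and let $W=\lfloor\ell/j\rfloor$. Reading upward, write an opening parenthesis for each good window and a closing one for each bad window. Match them in the usual way. At least $(1-2\beta)W$ good windows are unmatched, and all unmatched bad windows precede them.

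Use gains at the unmatched good windows, except for the last $\lceil\beta W\rceil$. Use passes everywhere else. Cross the remaining levels, fewer than $j$, as in the first row of the table.

Level zero is $(1,0)$-hidden and $(1,0)$-exposed, and $\varepsilon$ stays zero until the first gain. Take $v$ large enough that $3n^3\delta\le1$. As long as $\varepsilon\le2\delta$:

- a gain preserves this bound;
- a good pass multiplies $\varepsilon$ by at most $3n^2\delta\le1/n$;
- a bad pass multiplies $\varepsilon$ by at most $n$.

Along a balanced string of parentheses, $\varepsilon$ therefore never exceeds its starting value. The final error is at most

$$2n\delta\,(3n^2\delta)^{\beta W}\le v^{-c\ell}.$$

There are at least $(1-3\beta)W-1$ gains, so at most $3\beta\ell+2j$ levels lie outside them. For $\ell\ge\ell_0$, the resulting $k$ is at least $s^{(\gamma-\eta)\ell}$ for hiding and at most $s^{(\gamma+\eta)\ell}$ for exposure. $\square$

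## Appendix D: Proof of Theorem 5.1

Apply Theorem 4.1 with $\eta/2$, and put $k'=s^{(\gamma-\eta/2)\ell}$.

Let $\rho$ be the largest probability of a token value given its parent symbol. Applying (2) to indicators gives $\rho\le v^{-\theta_1+o(1)}$ with high probability. Uniform redrawing does not increase $\rho$. The event in the theorem consists of this bound and the hiding conclusion.

### D.1 A dual certificate

For any probability vector $\pi$, both losses satisfy

$$\mathrm{loss}(F,a)\ge\mathcal H(\pi)+\langle\pi-e_a,F\rangle.\tag{8}$$

Here $\mathcal H$ is Shannon entropy for cross-entropy, and $\frac12(1-\|\pi\|^2)$ for square loss. In both cases it is the Bayes risk for a target with law $\pi$.

For classification, let $p'$ draw a uniform class $a$ and then a sentence from $p_a'$. Take $\pi$ uniform.

For denoising, let $\Lambda$ be the level-$\ell$ block containing the target. Its complement consists of $s-1$ subtrees at each level $\ell,\dots,L-1$. Let $p'$ replace the conditional law of each such subtree by its hidden version. The law of $x_\Lambda$ is unchanged, and any set of fewer than $k'$ outside tokens is independent of $x_\Lambda$. Take $\pi$ to be the posterior of the target given $y_\Lambda$.

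In both cases, the true law dominates $(1-\varepsilon)p'$ with $\varepsilon\le2s\,v^{-c\ell}$. Define signed measures on inputs by

$$\psi_a(g)=(1-\varepsilon)\,\mathbb E_{p'}\big[(\pi_a-\mathbf 1[\text{target}=a])\,g(y)\big].$$

They have two properties:

- $|\psi_a|$ is dominated by the true law of the input;
- $\psi_a(g)=0$ whenever $g$ depends on fewer than $k'$ tokens.

Let $\mathcal R_*$ denote $\mathcal R_\varnothing$ or $\mathcal R_\ell$, as appropriate. Since the loss is non-negative, (8) gives

$$\mathcal R(F)\ge(1-\varepsilon)\mathcal R_*+\sum_a\psi_a(F_a).\tag{9}$$

As $\mathcal R_*\le\ln v$, this proves part *i)*.

Write $\|\psi\|_K^2=\iint K\,d\psi\,d\psi$, so that $|\psi_a(F_a)|\le v^k\|\psi_a\|_K$. For $\ell\ge\ell_0$ we have $v^{1+k-ck'}\le v^{-\ell}$. It therefore suffices to show $\|\psi_a\|_K\le v^{-ck'}$, in expectation for part *iii)*. From now on, only unmasked positions are considered.

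### D.2 Agreement kernels

An agreement kernel is invariant under independent permutations of the vocabulary at each position. Its spectral decomposition is

$$K=\sum_S\mu_S\prod_{i\in S}\frac{v\delta_i-1}{v-1},\qquad\mu_S\ge0,\qquad\sum_S\mu_S\le1 .$$

The product indexed by $S$ is at most $2^{|S|}\mathbf 1[y_S=y'_S]$ in the positive semidefinite order. It contributes nothing to $\|\psi_a\|_K^2$ if $|S|<k'$.

Any set $S$ meets at least $|S|/s$ level-one blocks. These blocks are independent given their root symbols, so $\max_z\mathbb P(y_S=z)\le\rho^{|S|/s}$. Hence

$$\|\psi_a\|_K^2\le\max_{|S|\ge k'}(2\rho^{1/s})^{|S|}\le v^{-ck'},$$

which proves part *ii)*.

### D.3 Arbitrary kernels

Let $g$ consist of $s$ independent uniform permutations of the tokens, one for each position modulo $s$. Relabeling the first-level rules by $g$ preserves the law of the grammar and our event. It also carries certificates to certificates. It therefore suffices to bound

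$$\mathbb E_g\|g\psi_a\|_K^2=\iint\bar K\,d\psi_a\,d\psi_a,\qquad\bar K(y,y')=\mathbb E_gK(gy,gy').$$

Partition the at most $2d$ positions of $(y,y')$ by residue modulo $s$ and token value. Call this partition $\tau(y,y')$. The function $\bar K$ depends only on $\tau$ and is bounded by one. Möbius inversion on the partition lattice gives

$$\bar K(y,y')=\sum_\sigma c_\sigma\,\mathbf 1[\sigma\text{ refines }\tau(y,y')],\qquad|c_\sigma|\le\prod_{A\in\sigma}|A|^{|A|-1}.$$

For the coefficient bound, the absolute Möbius weights in a part of size $u$ sum to $\sum_i\mathsf S(u,i)(i-1)!$, where $\mathsf S$ denotes Stirling numbers of the second kind. This counts cyclically ordered partitions, of which there are at most $u^{u-1}$.

Define the rank of $\sigma$ as $e=\sum_{A\in\sigma}(|A|-1)$. By Cayley's formula, the sum of $|c_\sigma|$ over rank $e$ is at most the number of rooted forests with $e$ edges on $2d$ vertices. This is at most $(4d^2)^e$.

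A term of rank $e$ involves at most $2e$ positions. If $e<k'$, it involves fewer than $k'$ positions of $y$ or fewer than $k'$ positions of $y'$, so its integral vanishes.

Otherwise, some residue carries rank at least $e/s$. Given the level-one symbols of two independent sentences, the tokens with that residue are independent. The required equalities thus have probability at most $\rho^{e/s}$. When $d\le v^{\theta_1/(4s)}$, we obtain

$$\mathbb E_g\|g\psi_a\|_K^2\le\sum_{e\ge k'}\big(4d^2\rho^{1/s}\big)^e\le v^{-ck'}.$$

This proves part *iii)*. $\square$

## Appendix E: Proofs of Theorems 5.2 and 5.3

### E.1 The convolutional kernel

The Taylor coefficients of $\kappa$ are non-negative and sum to one. The first two are $1/\pi$ and $1/2$. Since $\kappa''(t)=1/(\pi\sqrt{1-t^2})$, the coefficient of each even power $t^n$, $n\ge2$, is at least $cn^{-5/2}$. Therefore

$$\Sigma_{\rm root}=\sum_S\nu_S\,\mathbf 1[y_S=y'_S]$$

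for a probability distribution $\nu$, and $K_{\rm CNN}\succeq\Sigma_{\rm root}/(L+1)$.

**Functions of few tokens.** If a non-empty set $S$ has $u$ ancestors, then $\nu_S\ge c^u$. To see this, use the term $t^{2s}$ at every ancestor, and assign one factor to each child that meets $S$. Fill the remaining factors with constant terms, or at the first layer with a repeated $\delta_i$. A function $g$ of $y_S$ therefore satisfies

$$\|g\|^2\le(L+1)\,c^{-u}\,(v+1)^{|S|}\max|g|^2.\tag{10}$$

**Interpolation.** In the argument of $\kappa$ at the root, each singleton has weight at least $(2s)^{-L}\ge d^{-2}$. Its $n$-th power corresponds to the union of $n$ independent random sets. For $n=2d^3$, this union contains every position with probability at least $1/2$. On distinct inputs, it follows that

$$K_{\rm CNN}\succeq c\,d^{-9}I.\tag{11}$$

### E.2 Proof of Theorem 5.2

The update is $F_{t+1}=F_t-\frac12K_{\rm CNN}(x_t,\cdot)\,r_t$, where $r_t$ is the residual on example $t$ and $F_0=0$. For any comparator $U$ with residuals $r_t^*$, expanding the square gives

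$$\|F_{t+1}-U\|^2\le\|F_t-U\|^2-\tfrac14\|r_t\|^2+\tfrac12\|r_t^*\|^2.\tag{12}$$

Here squared norms are summed over outputs. By convexity, the averaged iterate has expected risk at most $2\mathcal R(U)+2\|U\|^2/P$.

Use Theorem 4.1 with $\eta/2$ to choose an exposing set $S$. Let $U$ output the one-hot class when $x_S$ determines it, and zero otherwise. Then $\mathcal R(U)\le v^{-cL}$. The set $S$ has at most $L|S|$ ancestors, so (10) gives

$$\ln\|U\|^2\le C(L+\ln v)\,d^{\gamma+\eta/2}.$$

This proves part *i)* for $L\ge\ell_0$.

For part *ii)*, equation (12) with $U=0$ bounds the squared norm of every iterate by $P/2$. By (11), the minimum-norm interpolant has squared norm at most $Cd^9P$. Adding a ridge cannot increase it. Theorem 5.1 *ii)*, applied with $\eta/2$, now gives the claim. $\square$

### E.3 Proof of Theorem 5.3

Divide the sentence into its $n=d/s^\ell$ level-$\ell$ blocks $\Lambda$, with root symbols $h_\Lambda$. For any reveal order, the chain rule shows that the block-restricted Bayes risks sum to $\sum_\Lambda H(x_\Lambda)$.

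The string of roots is uniform on $vm^{(n-1)/(s-1)}$ possibilities. Hence

$$\sum_\Lambda H(x_\Lambda)-H(x)=\frac{n-1}{s-1}\ln\frac1f-\sum_\Lambda\big(\ln v-H(h_\Lambda)\big).\tag{13}$$

To bound the last sum, let $\pi$ and $\pi'$ be the marginal laws of a symbol and one of its children. Two independent draws use the same rule with probability $\|\pi\|^2/m$. Two distinct random rules agree in a given slot with probability at most $1/v$. Averaging over that level's rules gives

$$\mathbb E\,v\|\pi'\|^2\le1+\frac{v\|\pi\|^2}{m}.$$

Starting from the uniform class, every node therefore has $\mathbb E\,v\|\pi\|^2\le m/(m-1)$. It follows that $\mathbb E[\ln v-H(h_\Lambda)]\le1/(m-1)$. If $\ell<L$, Markov's inequality shows that (13) is at least $\frac n{2s}\ln(1/f)$ with high probability.

*Lower bound.* Choose $0<\eta'<\eta$ with $1/(\gamma-\eta')<1/\gamma+\eta$. Let $\ell$ be the smallest integer with $s^{(\gamma-\eta')\ell}\ge b$. For $b_0$ large, $\ell_0\le\ell<L$.

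Apply Theorem 5.1 with $\eta'$, and average over tokens and reveal times. For arbitrary kernels, Markov's inequality bounds the averaged error term by $v^{-c\ell/2}$ with high probability. In either case,

$$\mathcal E\ge\frac{\ln(1/f)}{2s^{\ell+1}}-v^{-c\ell/2}\ge\frac{\ln(1/f)}{4s^{\ell+1}}\ge b^{-1/\gamma-\eta}\ln\frac1f.$$

*Upper bound.* Let $\ell\ge1$ be the largest integer with $3s^\ell\le b$. Mix the block-restricted posterior with the uniform law, giving the latter weight $s^{-\ell}$. Use the logarithms of these probabilities as logits.

The logits are bounded in absolute value by $\ln(vs^\ell)$. They depend on one block, which has at most $s^\ell+L$ ancestors. By (10), each has squared norm at most $v^{3s^\ell}e^{CL}$, which is at most $B^2$ when $B\ge d^C$.

The mixing costs at most $2s^{-\ell}$ per token. Equation (13) then gives

$$\mathcal E\le s^{-\ell}\Big(\ln\frac1f+2\Big)\le\frac Cb\ln\frac1f.\qquad\square$$
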